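\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\M{{\mathcal M}}
\def\N{{\mathcal N}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\T{{\mathcal T}}
\def\Z{{\mathcal Z}}
\def\R{{\mathbb R}}
\def\Forall{\quad\hbox{ for all }}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Preconditioning and Superconvergence for Projected Gradients]
{Saddle Point Least Squares with Projected Gradients: Test Norm, Preconditioning and Superconvergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which norm the projection type trial space of the saddle point least squares method induces on its test space. We answer this for the Dirichlet problem for the Laplacian on a polygon, with linear elements on the uniform refinements of an arbitrary fixed triangulation. The norm is equivalent to a quotient of the $H^1$ norm of a field with six components, the amplitudes of the spurious modes. It follows that the discrete $\inf-\sup$ constant is of order $h$, and that every uniform elliptic preconditioner leaves a Schur complement with condition number of order $h^{-2}$. We construct a multilevel preconditioner of linear cost for which this condition number is bounded. For solutions in $H^4$, we prove that the flux superconverges in spite of the instability. With the orthogonal projection the error is $O(h^2|\log h|^{1/2})$, and a linear condition on the Hessian of the solution at the coarse vertices decides whether the logarithm is present. With the lumped projection the sharp order is $h^{3/2}$.
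\end{abstract}
\maketitle

\section{Introduction}

We consider the Poisson problem on a polygon $\Omega\subset\R^2$ in the mixed form: Given $f\in H^{-1}(\Omega)$, find $p=\nabla u$, with $u\in H_0^1(\Omega)$, such that
\begin{equation}\label{cont}
(p,\nabla v)=\langle f,v\rangle\Forall v\in H_0^1(\Omega).
\end{equation}
In the saddle point least squares (SPLS) method \cite{BQ15,BQ17}, a test space $V_h$ is chosen first and the trial space is built from it. Let $V_h$ consist of continuous piecewise linear functions, and let $R_h$ be the orthogonal or the lumped projection onto continuous piecewise linear vector fields. The \emph{projection type trial space} is $\M_h=R_h\nabla V_h$, and the discrete problem is: Find $p_h\in\M_h$ such that
\begin{equation}\label{disc}
(p_h,\nabla v)=\langle f,v\rangle\Forall v\in V_h.
\end{equation}
Spaces of this type are used because superconvergence of $p_h$ is observed in computations, see \cite[Section 4.2]{BJ1} and the references there. We know of no proof of this observation.

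Bacuta and Jacavage \cite{BJ1} solve such problems by an Uzawa conjugate gradient algorithm with an elliptic preconditioner, for example the BPX preconditioner \cite{BPX}. For the projection type trial space, their error and convergence estimates are uniform in $h$ under the condition
\begin{equation}\label{coerc}
\|R_h\nabla v\|_h\ge\tilde c\,\|\nabla v\|\Forall v\in V_h,
\end{equation}
with $\tilde c$ independent of $h$. However, $p_h$ does not depend on the inner product of $V_h$, so nothing obliges the preconditioner to be elliptic. The norm for which the Schur complement is the identity is
\begin{equation}\label{star}
|v|_*:=\|R_h\nabla v\|_h .
\end{equation}
This leads to our question: \emph{what is the norm $|\cdot|_*$, and how can it be preconditioned?}

We answer it on the meshes of the standard BPX setting, the uniform refinements of an arbitrary fixed triangulation. On each coarse triangle, the operator $R_h\nabla$ annihilates, in a nodal sense, a six dimensional space of periodic modes. We show that $|v|_*$ is equivalent to the least $H^1$ norm of the amplitudes needed to write $v$ in terms of these modes (Theorem \ref{th:norm}). The amplitudes satisfy explicit matching conditions on the coarse edges. This has three consequences.
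\begin{itemize}
\item Condition \eqref{coerc} fails on every such family of meshes. The best constant is of order $h$ (Corollary \ref{cor:stab}). This contradicts the stability statement of \cite{BJ2}, see Remark \ref{rem:BJ}.
\item Multiplying the BPX hat functions by the modes gives a preconditioner of linear cost, with a convergence rate independent of $h$ (Theorem \ref{th:prec}).
\item For $u\in H^4(\Omega)$ and the orthogonal projection, $\|p-p_h\|$ is either $O(h^2)$ or exactly of order $h^2|\log h|^{1/2}$, according to a finite linear system at each coarse vertex (Theorem \ref{th:orth}). For the lumped projection the sharp order is $h^{3/2}$ (Theorem \ref{th:lump}). No lower Sobolev norm than $H^4$ can be used in a second order estimate (Proposition \ref{prop:reg}).
\end{itemize}

Spurious modes of equal order pairs on uniform grids are classical, see \cite[Chapter 53]{EG}. For the $Q_1$--$P_0$ Stokes pair on rectangular grids, the loss of a factor $h$ in the $\inf-\sup$ constant and convergence in spite of it go back to \cite{JP,BN}. The idea of multiplying coarse basis functions by functions in the near kernel is that of smoothed aggregation \cite{VMB} and of wave-ray multigrid \cite{BL}, and our preconditioner has the auxiliary space form of \cite{Xu96}. What is new here is the description of the norm up to the boundary and across the edges and vertices of a general coarse mesh, together with the three consequences above.

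The paper has the following structure. Section \ref{sec:setting} fixes the notation. The norm equivalence is proved in Section \ref{sec:norm}. Section \ref{sec:prec} treats the preconditioner, and Section \ref{sec:approx} the discretization error.

\section{The Projection Type Trial Space}\label{sec:setting}

\subsection{Notation and the discrete problem}
Let $\Omega$ be a bounded, connected, Lipschitz polygon with a conforming triangulation $\T_0$. The mesh $\T_{k+1}$ is obtained from $\T_k$ by joining the edge midpoints of each triangle. We denote by $\Z_k$ the nodes of $\T_k$, by $\phi_x^k$ the hat functions, and by $X_k$ their span. We fix $J\ge3$ and put $h=2^{-J}$ and $\phi_x=\phi_x^J$. The words \emph{coarse} and \emph{fine} refer to $\T_0$ and $\T_J$, a \emph{node} is a point of $\Z_J$, and $I_h$ is nodal interpolation. Triangles and edges are closed. The barycentric coordinates of a coarse triangle $K=[A,B,C]$ are $\lambda_A,\lambda_B,\lambda_C$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm, and $\|\cdot\|_s$ for the $H^s(\Omega)$ norm.

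Let
\[
V_h:=X_J\cap H_0^1(\Omega),\qquad \tilde M_h:=X_J^2 .
\]
As in \cite{BJ2}, the space $\tilde M_h$ lies in $L^2(\Omega)^2$ and does not consist of gradients. It carries any inner product $(\cdot,\cdot)_h$ whose norm $\|\cdot\|_h$ is equivalent to $\|\cdot\|$ uniformly in $h$. The operator $R_h:L^2(\Omega)^2\to\tilde M_h$ is defined by
\[
(R_hp,q)_h=(p,q)\Forall q\in\tilde M_h .
\]
The constants hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\T_0$ and on the constants of this norm equivalence.

Define $B_h:=R_h\nabla:V_h\to\M_h$, and $B_h^*:\M_h\to V_h^*$ by $\langle B_h^*q,v\rangle=(q,\nabla v)$. Corollary \ref{cor:stab} will show that $B_h$ is bijective. Then \eqref{disc} has a unique solution, and the discrete $\inf-\sup$ constant is the least singular value of $B_h$:
\begin{equation}\label{mh}
m_h:=\inf_{q\in\M_h}\sup_{v\in V_h}\frac{(q,\nabla v)}{\|q\|_h\|\nabla v\|}
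=\min_{v\in V_h}\frac{|v|_*}{\|\nabla v\|}.
\end{equation}

Let $P_h:V_h^*\to V_h$ be symmetric positive definite. The algorithm of \cite[Section 3.2]{BJ1} is the conjugate gradient method, in the inner product $(\cdot,\cdot)_h$, for
\begin{equation}\label{schur}
\tilde S_hp_h=B_hP_hf_h,\qquad \tilde S_h:=B_hP_hB_h^*,\qquad f_h:=f|_{V_h}.
\end{equation}
Since $B_hP_h$ is bijective, \eqref{schur} is equivalent to \eqref{disc} for every $P_h$. Moreover, $\tilde S_h$ is similar to $P_hB_h^*B_h$. Hence its extreme eigenvalues are the extreme values of
\begin{equation}\label{rayleigh}
\frac{|v|_*^2}{\langle P_h^{-1}v,v\rangle},\qquad 0\neq v\in V_h .
\end{equation}

\subsection{A nodal form of the projected gradient}
Let $w$ be linear on each fine triangle $T$, not necessarily continuous, and let $s_T(w)$ be the sum of the three vertex values of $w|_T$. For a node $x$ define
\begin{equation}\label{G}
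Gw(x):=h^{-1}\sum_{T=[x,y,y']}s_T(w)\,(y'-y)\in\R^2,
\end{equation}
where the fine triangles at $x$ are oriented counterclockwise. We identify functions on nodes with their piecewise linear interpolants. If $\perp$ is the clockwise rotation by a right angle, then $2|T|\nabla\phi_x|_T=-(y'-y)^\perp$, and so
\begin{equation}\label{Gint}
-\int_\Omega w\nabla\phi_x=\frac h6\,(Gw(x))^\perp .
\end{equation}
Since $\|q\|_h^2\simeq h^2\sum_x|q(x)|^2$ on $\tilde M_h$, it follows that
\begin{equation}\label{Gnorm}
\sup_{q\in\tilde M_h}\frac{(w,\dv q)}{\|q\|_h}\simeq\|Gw\|_{\ell^2},
\qquad\text{and}\qquad
|v|_*\simeq\|Gv\|_{\ell^2}\ \text{ for }v\in V_h .
\end{equation}

We need two cases of \eqref{G}, for $w$ continuous on each coarse triangle. If $x$ is interior to a coarse triangle and has neighbors $y_1,\dots,y_6$ in counterclockwise order, then
\begin{equation}\label{Ginterior}
Gw(x)=h^{-1}\sum_{j\in\mathbb Z/6}w(y_j)\,(y_{j+1}-y_{j-1}).
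\end{equation}
Here opposite neighbors have opposite coefficients, and consecutive neighbors have linearly independent coefficients.

Next, let $x$ be interior to the side $E=[A,B]$ of $K=[A,B,C]$. Put
\[
e:=B-A,\qquad \mu_K:=C-\tfrac12(A+B),\qquad x^\pm:=x+h(\mu_K\pm\tfrac12e).
\]
If $K$ lies to the left of $e$, its three fine triangles at $x$ contribute to $Gw(x)$ the vector
\begin{multline}\label{Gedge}
\big[w(x+he)-w(x-he)+w(x^+)-w(x^-)\big]\mu_K\\
-\tfrac12\big[4w(x)+w(x+he)+w(x-he)+3w(x^+)+3w(x^-)\big]e .
\end{multline}
If $K$ lies to the right of $e$, the sign is reversed.

\section{The Norm Induced on the Test Space}\label{sec:norm}

\subsection{Modes on a coarse triangle}
Fix $K=[A,B,C]$. Its nodes fall into four \emph{parity classes}. One class consists of the \emph{old} nodes, those in $\Z_{J-1}$. For each side $F$ of $K$, another class consists of the midpoints of the edges of $\T_{J-1}$ parallel to $F$. We also give the node $A+ih(B-A)+jh(C-A)$ the \emph{color} $i-j$ modulo $3$. Every fine triangle has vertices of three different colors, and so does $K$.

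A \emph{mode} on $K$ is a nodal function $\omega=\pi+\xi$ of the following form. The function $\pi$ equals $\pi_0$ at the old nodes and $\pi_F$ on the class of the side $F$. The function $\xi$ equals $\xi_A,\xi_B,\xi_C$ at the nodes with the colors of $A,B,C$, where $\xi_A+\xi_B+\xi_C=0$. The parameters form a six dimensional Euclidean space $\N_K$ that does not depend on $J$. We write $|\omega|$ for its norm and $\omega[y]$ for the value of $\omega$ at a node $y$.

We have $s_T(\xi)=0$ for all $T$, so $\xi$ never contributes to $G$. Opposite neighbors of a node have the same parity, so \eqref{Ginterior} gives $G\omega=0$ at the nodes interior to $K$.

A \emph{lattice triangle of size $n$} is a translate of $\pm nhK$ that lies in $K$ and has its corners at nodes. It is \emph{upright} if the sign is $+$. A mode is determined by its values at the six nodes of a lattice triangle of size $2$. Indeed, suppose these values vanish. The three corners have one parity and three colors, so $\xi=0$. All four parities occur, so $\pi=0$. As modes have period six, only finitely many positions matter, and
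\begin{equation}\label{unisolv}
|\omega|\simeq\max_y|\omega[y]|,\quad\text{where $y$ runs over these six nodes.}
\end{equation}

\begin{lemma}\label{lem:int}
Let $D$ be an upright lattice triangle of size $n\ge4$, and let $Gw=0$ at the nodes interior to $D$. Then there is a mode that agrees with $w$ at all nodes of $D$ other than its corners.
\end{lemma}
\begin{proof}
Let $n=4$ and label the nodes by $(i,j)$, with $i,j\ge0$ and $i+j\le4$. After subtracting a mode, we may assume that $w$ vanishes at the six nodes of the triangle with corners $(2,0),(2,2),(0,2)$. The interior node $(1,1)$ has only two neighbors outside this triangle, $(0,1)$ and $(1,0)$, and they are consecutive. By \eqref{Ginterior}, $w$ vanishes at both. The interior nodes $(2,1)$ and $(1,2)$ give the remaining four nodes in the same way.

For $n>4$, apply this to all upright lattice triangles of size $4$ in $D$. If two of them differ by one lattice step, they share a lattice triangle of size $2$ that avoids the corners of both. For the step $(1,0)$ it has corners $(1,1),(3,1),(1,3)$, and the other steps are symmetric. Hence all these triangles give the same mode. Every non-corner node of $D$ is a non-corner node of one of them.
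\end{proof}

\subsection{Matching conditions on the coarse edges}
Let $\gamma=(\gamma_K)$ be a function that is constant on each coarse triangle. It will be zero until Section \ref{sec:approx}. Let $E=[A,B]$ be the common side of $K=[A,B,C]$ and $K'=[A,B,C']$, and mark the parameters of a mode on $K'$ by primes. The \emph{matching conditions} on $E$ are
\begin{gather}
\pi_0=\pi_0',\qquad \pi_E=\pi_E',\qquad \xi_A=\xi_A',\qquad \xi_B=\xi_B',\label{C1}\\
\begin{aligned}
(\pi_{AC}-\pi_{BC})\,\mu_K&=(\pi'_{AC'}-\pi'_{BC'})\,\mu_{K'},\\
\pi_{AC}+\pi_{BC}-4\gamma_K&=\pi'_{AC'}+\pi'_{BC'}-4\gamma_{K'} .
\end{aligned}\label{C2}
\end{gather}
If $E\subset\partial\Omega$, they are instead
\begin{equation}\label{C3}
\pi_0=\pi_E=\xi_A=\xi_B=0,\qquad \pi_{AC}=\pi_{BC}=2\gamma_K .
\end{equation}
In both cases we abbreviate them as $\Lambda_E(\omega,\gamma)=0$. The map $\Lambda_E$ is linear and does not depend on $J$.

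\begin{lemma}\label{lem:edge}
Let $\omega=(\omega_K)_{K\supset E}$ be a family of modes. If $\Lambda_E(\omega,\gamma)=0$, then $\omega$ is single valued on $E$ (zero if $E\subset\partial\Omega$), and $G(\omega-\gamma)=0$ at the nodes interior to $E$. Conversely, $\Lambda_E(\omega,\gamma)=0$ if the first property holds at six consecutive nodes and the second at two consecutive nodes.
\end{lemma}
\begin{proof}
Along $E$, the function $\pi$ has period two, and $\xi$ has period three and mean zero. So six consecutive values of $\omega_K$ determine $\pi_0,\pi_E,\xi_A,\xi_B$, and conversely. This accounts for \eqref{C1} and the first part of \eqref{C3}. For $w=\omega_K-\gamma_K$, the vector \eqref{Gedge} equals
\[
(\pi_{AC}-\pi_{BC})\mu_K-\tfrac12\big[4\pi_0+2\pi_E+3(\pi_{AC}+\pi_{BC}-4\gamma_K)\big]e
\]
at the old nodes of $E$, and
\[
-(\pi_{AC}-\pi_{BC})\mu_K-\tfrac12\big[4\pi_E+2\pi_0+3(\pi_{AC}+\pi_{BC}-4\gamma_K)\big]e
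\]
at the others. The triangle $K'$, if present, contributes the same expressions with the opposite sign. The sum and the difference of the two resulting equations are \eqref{C2}, or the second part of \eqref{C3}.
\end{proof}

For a node $x$, define
\[
\N_x(\gamma):=\big\{\omega=(\omega_K)_{K\ni x}:\ \omega_K\in\N_K,\ \Lambda_E(\omega,\gamma)=0\text{ for all coarse edges }E\ni x\big\},
\]
and $\N_x:=\N_x(0)$. These sets depend only on the coarse vertex, open edge or open triangle that contains $x$. Their elements are single valued nodal functions on the union of the triangles $K\ni x$.

For $\gamma=0$, conditions \eqref{C1} and \eqref{C2} determine $\omega_{K'}$ linearly from $\omega_K$, and \eqref{C3} forces $\omega_K=0$. The triangles at a coarse vertex are connected through edges at that vertex. Hence $\dim\N_x\le6$, and $\N_x=\{0\}$ for $x\in\partial\Omega$. For $x\notin\partial\Omega$, the space $\N_x$ contains the constants. The next lemma shows that the coarse vertices impose no further condition.

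\begin{lemma}\label{lem:vertex}
For every node $x$ and every $\omega\in\N_x$, we have $G\omega(x)=0$.
\end{lemma}
\begin{proof}
Only the case of an interior coarse vertex $x$ remains. Let $E_j=[x,x+e_j]$ be the coarse edges at $x$, numbered cyclically and counterclockwise. Let $\alpha_j=\pi_{E_j}$, and let $\delta_j$ be the parameter of the side $[x+e_j,x+e_{j+1}]$. On $E_j$, subtract $\frac32e_j$ times the second equation of \eqref{C2} from the first. This gives
\[
\alpha_{j+1}(e_{j+1}-2e_j)-\delta_j(e_{j+1}+e_j)=\alpha_{j-1}(e_{j-1}-2e_j)-\delta_{j-1}(e_{j-1}+e_j).
\]
Summing over $j$, we get $\sum_j(\alpha_{j+1}-\alpha_{j-1})e_j=0$. Therefore
\[
G\omega(x)=\sum_j(\pi_0+\alpha_j+\alpha_{j+1})(e_{j+1}-e_j)=\sum_j(\alpha_{j-1}-\alpha_{j+1})e_j=0.\qedhere
\]
\end{proof}

\subsection{Local approximation by modes}
For a node $x\in K$, let
\[
D_K(x):=\{y\in K:\ \lambda_A(y)\ge\lambda_A(x)-8h\text{ for each corner $A$ of }K\}.
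\]
This is an upright lattice triangle of size $\sum_A\min(8,\lambda_A(x)/h)$, which lies between $8$ and $24$. If $x$ lies on a side $E$ of $K$, then $D_K(x)\cap E$ is a full side of $D_K(x)$, and it is the same segment for the triangle on the other side of $E$. We use three sets of nodes:
\begin{itemize}
\item $W_x$ consists of the nodes of the triangles $D_K(x)$, $K\ni x$;
\item $W_x^\circ$ is $W_x$ with the corners of these triangles removed, except that $x$ is kept;
\item $Y_x$ consists of the nodes interior to some $D_K(x)$ or to some segment $D_K(x)\cap E$ with $E\ni x$.
\end{itemize}
The values of $Gw$ on $Y_x$ depend only on the values of $w$ on $W_x$.

\begin{lemma}\label{lem:local}
Let $w$ be a function on $W_x$ that vanishes on every coarse boundary edge containing $x$. Then there is $\omega\in\N_x$ such that
\[
\max_{y\in W_x^\circ}|w(y)-\omega[y]|\lesssim\|Gw\|_{\ell^2(Y_x)} .
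\]
\end{lemma}
\begin{proof}
The left side, minimized over $\omega$, and the right side are seminorms on a finite dimensional space. Up to translation and scaling by $h$, only finitely many configurations occur as $x$ and $J$ vary. It is therefore enough to treat the case $Gw=0$ on $Y_x$.

By Lemma \ref{lem:int}, $w$ agrees with a mode $\omega_K$ at the non-corner nodes of each $D_K(x)$. Let $E\ni x$, and number the nodes of $D_K(x)\cap E$ from $0$ to $n\ge8$. The family $\omega$ agrees with $w$ at the nodes $1,\dots,7$, and the equations $Gw=0$ at the nodes $2$ and $3$ involve no corner. Lemma \ref{lem:edge} gives $\Lambda_E(\omega,0)=0$, so $\omega\in\N_x$.

It remains to check that $w(x)=\omega[x]$ when $x$ is itself a corner, that is, a coarse vertex. If $x\in\partial\Omega$, both values are zero. Otherwise, let $y$ be the node next to $x$ on a coarse edge. By \eqref{Gedge},
\[
0=G(w-\omega)(y)=\pm(w(x)-\omega[x])(\mu_K-\mu_{K'}),
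\]
and $\mu_K\ne\mu_{K'}$.
\end{proof}

Let $[x,y]\subset K$ be a fine edge. Then $D_K(x)\cap D_K(y)$ contains an upright lattice triangle of size at least $7$, and hence has a lattice triangle of size $2$ in its interior. By \eqref{unisolv}, any $\omega,\omega'\in\N_K$ and any nodal function $w$ satisfy
\begin{equation}\label{compare}
|\omega-\omega'|\lesssim\max_{W_x^\circ\cap K}|w-\omega|+\max_{W_y^\circ\cap K}|w-\omega'| .
\end{equation}

\subsection{The norm equivalence}
Let $\B_k$ be the space of families $a=(a_K)_{K\in\T_0}$, where $a_K:K\to\N_K$ is continuous and piecewise linear on $\T_k$. We write $a(x)=(a_K(x))_{K\ni x}$, and
\[
\|a\|_0^2:=\sum_K\|a_K\|_{L^2(K)}^2,\qquad |a|_1^2:=\sum_K\|\nabla a_K\|_{L^2(K)}^2 .
\]
For $a\in\B_J$, the number $|a|_1^2$ is equivalent to the sum of $|a_K(x)-a_K(y)|^2$ over all $K$ and all fine edges $[x,y]\subset K$. The \emph{amplitude space} of level $k$ is
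\[
\A_k:=\{a\in\B_k:\ a(x)\in\N_x\text{ for all }x\in\Z_k\}=\bigoplus_{x\in\Z_k}\phi_x^k\,\N_x .
\]
Equivalently, $a\in\A_k$ if $\Lambda_E(a,0)=0$ at every point of every coarse edge $E$. In particular, $\A_k\subset\A_{k+1}$.

For $a\in\A_J$, we have $a_K=0$ on boundary edges and $|a_{K'}|\lesssim|a_K|$ on interior edges. We apply the Friedrichs and trace inequalities along a chain of coarse triangles that starts at the boundary, and obtain
\begin{equation}\label{poinc}
\|a\|_0\lesssim|a|_1\Forall a\in\A_J .
\end{equation}
Finally, we define $\Pi:\A_J\to V_h$ by evaluating each mode at its own node:
\[
(\Pi a)(x):=a(x)[x].
\]

\begin{theorem}\label{th:norm}
The map $\Pi$ is onto, and
\[
|v|_*\simeq\min\{|a|_1:\ a\in\A_J,\ \Pi a=v\}\Forall v\in V_h .
\]
\end{theorem}
\begin{proof}
Let $v=\Pi a$. By Lemma \ref{lem:vertex}, $Gv(x)=G(v-a(x))(x)$. The function $v-a(x)$ vanishes at $x$, and at the other end of a fine edge $[x,y]\subset K$ it equals $(a_K(y)-a_K(x))[y]$. Hence $\|Gv\|_{\ell^2}\lesssim|a|_1$, and $|v|_*\lesssim|a|_1$ by \eqref{Gnorm}.

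Conversely, let $v\in V_h$ and $\eta_x:=\|Gv\|_{\ell^2(Y_x)}$. Lemma \ref{lem:local} gives $a(x)\in\N_x$ with $|v-a(x)|\lesssim\eta_x$ on $W_x^\circ$. If $x\notin\partial\Omega$, we add to $a(x)$ a constant of size $O(\eta_x)$ so that $a(x)[x]=v(x)$. If $x\in\partial\Omega$, this equality already holds. The resulting $a\in\A_J$ satisfies $\Pi a=v$. By \eqref{compare}, $|a_K(x)-a_K(y)|\lesssim\eta_x+\eta_y$ for each fine edge $[x,y]\subset K$. The sets $Y_x$ have bounded overlap, so
\[
|a|_1^2\lesssim\sum_x\eta_x^2\lesssim\|Gv\|_{\ell^2}^2\simeq|v|_*^2 .\qedhere
\]
\end{proof}

\begin{cor}\label{cor:stab}
For all $v\in V_h$,
\begin{equation}\label{weak}
\|v\|+\sum_{K\in\T_0}\|v\|_{L^2(\partial K)}+h\|\nabla v\|\lesssim|v|_* .
\end{equation}
Moreover, $m_h\simeq h$. If $\langle P_h^{-1}v,v\rangle$ is equivalent to $\|\nabla v\|^2$ uniformly in $h$, then $\kappa(\tilde S_h)$ is of exact order $h^{-2}$.
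\end{cor}
\begin{proof}
If $v=\Pi a$, then $|v(x)|\lesssim|a_K(x)|$ at each node of $K$. So the norms of $v$ in $L^2(K)$ and $L^2(\partial K)$ are bounded by those of $a_K$. Now \eqref{weak} follows from \eqref{poinc}, the trace and inverse inequalities, and Theorem \ref{th:norm}. In particular, $B_h$ is injective and $m_h\gtrsim h$.

For the reverse bound, fix $K$ and let $\beta=\lambda_A\lambda_B\lambda_C$. Define
\begin{equation}\label{vcirc}
v^\circ:=\sum_{x\in\Z_{J-1}\cap K}\beta(x)\,\phi_x .
\end{equation}
Then $v^\circ=\Pi a$, where $a_K$ is $I_h\beta$ times the indicator function of the old nodes and $a$ vanishes on the other coarse triangles. Hence $|v^\circ|_*\lesssim1$. No two old nodes are adjacent, so $\|\nabla v^\circ\|^2\simeq\sum\beta(x)^2\simeq h^{-2}$. Thus $m_h\lesssim h$.

Finally, $|v|_*\lesssim\|\nabla v\|$ for all $v$, and by \eqref{Ginterior} a single hat function satisfies $|\phi_x|_*\simeq\|\nabla\phi_x\|$. The last statement follows from \eqref{mh} and \eqref{rayleigh}.
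\end{proof}

\begin{remark}\label{rem:BJ}
Lemma 3.2 and Theorem 3.3 in the arXiv version of \cite{BJ2} assert that \eqref{coerc} holds on locally quasi-uniform meshes. In the proof of that lemma, the square of a sum over the triangles at a node is replaced by the sum of the squares, which ignores cancellation. The function $v^\circ$ is a counterexample, with the identity as coefficient matrix. It is supported inside one coarse triangle, so the interfaces in \cite{BJ2} play no role. The abstract results of \cite{BJ1}, in which \eqref{coerc} is a hypothesis, are not affected.
\end{remark}

\section{A Uniform Preconditioner}\label{sec:prec}

For each coarse vertex, edge and triangle, choose an orthonormal basis $\{\omega_{x,i}\}$ of the corresponding space $\N_x$. For $0\le k\le J$ and $x\in\Z_k$, let $\psi^k_{x,i}:=\Pi(\phi_x^k\omega_{x,i})$. This is the function in $V_h$ with nodal values $\phi_x^k(y)\,\omega_{x,i}[y]$. Define
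\begin{equation}\label{P}
P_hf_h:=\sum_{k=0}^J\ \sum_{x\in\Z_k}\ \sum_{i=1}^{\dim\N_x}\langle f_h,\psi^k_{x,i}\rangle\,\psi^k_{x,i}.
\end{equation}
Keeping only the constant mode would give the usual BPX preconditioner, up to scaling. The embedding $\A_k\subset\A_{k+1}$ is linear interpolation of six scalar fields, and $\Pi$ acts node by node. Hence $P_h$ can be applied in $O(\dim V_h)$ operations by the usual recursion over the levels.

We use the scalar multilevel norm equivalence \cite{DK,Osw}: for a triangle $K\in\T_0$ and $g\in X_J|_K$,
\begin{equation}\label{oswald}
\|g\|_{H^1(K)}^2\simeq\min\Big\{\sum_{k=0}^J4^k\|g_k\|_{L^2(K)}^2:\ g=\sum_{k=0}^Jg_k,\ g_k\in X_k|_K\Big\}.
\end{equation}

\begin{theorem}\label{th:prec}
The operator \eqref{P} is symmetric positive definite, and
\[
\langle P_h^{-1}v,v\rangle\simeq|v|_*^2\Forall v\in V_h .
\]
Consequently, $\kappa(\tilde S_h)\lesssim1$. The conjugate gradient iterates $p_j$ for \eqref{schur} satisfy $\|p_h-p_j\|\lesssim\tau^j\|p_h-p_0\|$, with $\tau<1$ independent of $h$.
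\end{theorem}
\begin{proof}
The functions $\psi^k_{x,i}$ span $V_h$, so $P_h$ is positive definite. As for any additive preconditioner, $\langle P_h^{-1}v,v\rangle$ is the minimum of $\sum(t^k_{x,i})^2$ over the representations $v=\sum t^k_{x,i}\psi^k_{x,i}$. For $a_k=\sum_{x,i}t^k_{x,i}\phi_x^k\omega_{x,i}$, we have $\sum_{x,i}(t^k_{x,i})^2\simeq4^k\|a_k\|_0^2$. In view of Theorem \ref{th:norm}, it suffices to prove for $a\in\A_J$ that
\begin{equation}\label{split}
|a|_1^2\simeq\min\Big\{\sum_k4^k\|a_k\|_0^2:\ a=\sum_ka_k,\ a_k\in\A_k\Big\}.
\end{equation}
The inequality $\lesssim$ follows from \eqref{oswald}, applied to each component on each $K$.

For the converse, \eqref{oswald} and \eqref{poinc} give $a=\sum_kb_k$ with $b_k\in\B_k$ and $\sum_k4^k\|b_k\|_0^2\lesssim|a|_1^2$. We have to restore the matching conditions. Put $b^k=\sum_{l\le k}b_l$. Define $a^k\in\A_k$ by letting $a^k(x)$ be the orthogonal projection of $b^k(x)$ onto $\N_x$, for $x\in\Z_k$. Then $a^J=a$. Since there are only finitely many spaces $\N_x$,
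\[
|a^k(x)-b^k(x)|\lesssim\sum_{E\ni x}|\Lambda_E(b^k(x),0)| .
\]
On a coarse edge $E$, the function $\Lambda_E(b^k,0)$ is piecewise linear of level $k$, and it equals $-\sum_{l>k}\Lambda_E(b_l,0)$. The inverse trace inequality gives $\|\Lambda_E(b_l,0)\|_{L^2(E)}\lesssim2^{l/2}\|b_l\|_0$. Hence
\[
4^k\|a^k-b^k\|_0^2\lesssim2^k\sum_E\|\Lambda_E(b^k,0)\|_{L^2(E)}^2
\lesssim\Big(\sum_{l>k}2^{(k-l)/2}\,2^l\|b_l\|_0\Big)^2 .
\]
By Young's inequality for convolutions, $\sum_k4^k\|a^k-b^k\|_0^2\lesssim|a|_1^2$. With $a^{-1}=b^{-1}=0$, the functions
\[
a_k:=a^k-a^{k-1}=b_k+(a^k-b^k)-(a^{k-1}-b^{k-1})\in\A_k
\]
form the required decomposition. This proves \eqref{split}. The remaining statements follow from \eqref{rayleigh} and the standard estimate for the conjugate gradient method.
\end{proof}

Each iteration also applies $R_h$ once. This is a diagonal scaling for the lumped projection and a mass matrix solve for the orthogonal projection.

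\section{Superconvergence}\label{sec:approx}

In this section $u\in H^4(\Omega)\cap H_0^1(\Omega)$ and $p=\nabla u$. We write $\dist(p,\M_h)$ for the distance in $L^2(\Omega)^2$.

\subsection{General inner products}
For a coarse triangle $K$ with side vectors $e_1,e_2,e_3$, define
\[
L_K:=-\frac1{24}\sum_{i=1}^3(e_i\cdot\nabla)^2 .
\]
Let $Q_h^0$ be the $L^2$ projection onto functions that are constant on each fine triangle. A fine triangle $T\subset K$ has side vectors $\pm he_i$, and a product of two distinct barycentric coordinates has mean value $1/12$. So for a quadratic $\varphi$, the mean value of $\varphi-I_h\varphi$ on $T$ is $h^2L_K\varphi$. The Bramble--Hilbert lemma gives
\begin{equation}\label{BH}
\|Q_h^0(\varphi-I_h\varphi-h^2L_K\varphi)\|_{L^2(K)}\lesssim h^3|\varphi|_{H^3(K)} .
\end{equation}

The estimate of \cite{BJ1} has the factor $1/m_h$ in front of the best approximation error. The following theorem removes it, at the price of a second order term.

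\begin{theorem}\label{th:quasi}
For any inner product $(\cdot,\cdot)_h$ as in Section \ref{sec:setting},
\[
\|p-p_h\|\lesssim\dist(p,\M_h)+h^2\|u\|_4 .
\]
\end{theorem}
\begin{proof}
Let $v\in V_h$. We apply \eqref{BH} to the components of $p$ and integrate by parts on each $K$:
\begin{align*}
(p-I_hp,\nabla v)&=h^2\sum_K\int_KL_Kp\cdot\nabla v+O(h^3\|u\|_4\|\nabla v\|)\\
&=h^2\sum_K\Big(\int_{\partial K}v\,L_Kp\cdot\nu-\int_Kv\,\dv L_Kp\Big)+O(h^3\|u\|_4\|\nabla v\|),
\end{align*}
where $\nu$ is the outer normal. By \eqref{weak}, $|(p-I_hp,\nabla v)|\lesssim h^2\|u\|_4|v|_*$.

Let $\bar p$ be the $(\cdot,\cdot)_h$-orthogonal projection of $I_hp$ onto $\M_h$. By \eqref{cont} and \eqref{disc},
\[
(p_h-\bar p,R_h\nabla v)_h=(p_h-I_hp,\nabla v)=(p-I_hp,\nabla v).
\]
Choosing $v$ with $R_h\nabla v=p_h-\bar p$, we get $\|p_h-\bar p\|\lesssim h^2\|u\|_4$. The proof is completed by $\|I_hp-\bar p\|\lesssim\dist(I_hp,\M_h)$ and $\|p-I_hp\|\lesssim h^2\|u\|_3$.
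\end{proof}

The additional term cannot be dropped, and its norm cannot be weakened.

\begin{prop}\label{prop:reg}
For any inner product $(\cdot,\cdot)_h$ as in Section \ref{sec:setting} and all small $h$, there is a nonzero $u\in C_0^\infty(\Omega)$, depending on $h$, such that
\[
\|p-p_h\|\gtrsim h^{-1}\|p\|,\qquad \|p-p_h\|\gtrsim h^{s-2}\|u\|_s\quad(1\le s\le4).
\]
\end{prop}
\begin{proof}
Let $u$ be a mollification of the function $v^\circ$ in \eqref{vcirc}, at the scale $\varepsilon h$. The support of $v^\circ$ has distance at least of order $h$ from $\partial K$, and $\nabla v^\circ$ is piecewise constant. So for a small fixed $\varepsilon$, we have $u\in C_0^\infty(\Omega)$ and $\|\nabla(u-v^\circ)\|\le\frac12\|\nabla v^\circ\|$. Also $\|u\|_s\lesssim h^{-s}$, because $\|v^\circ\|\lesssim1$. Then
\[
h^{-2}\lesssim\tfrac12\|\nabla v^\circ\|^2\le(p,\nabla v^\circ)=(p_h,\nabla v^\circ)\le\|p_h\|_h|v^\circ|_*\lesssim\|p_h\| .
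\]
Since $\|p\|\lesssim h^{-1}$, we get $\|p-p_h\|\gtrsim h^{-2}$ for small $h$.
\end{proof}

\subsection{The orthogonal projection}
Define $g_K:=L_Ku|_K\in H^2(K)$ and $g(x):=(g_K(x))_{K\ni x}$. We call $u$ \emph{balanced} if
\[
\N_z(g(z))\neq\emptyset\quad\text{for every coarse vertex }z .
\]
This means that the equations \eqref{C1}--\eqref{C3} on the edges at $z$, with $\gamma_K=L_Ku(z)$, have a common solution. It is a linear condition on the Hessian of $u$ at $z$, and it does not involve $h$.

\begin{theorem}\label{th:orth}
Let $(\cdot,\cdot)_h$ be the $L^2$ inner product, and let $u\in H^4(\Omega)\cap H_0^1(\Omega)$.
\begin{enumerate}
\item[(a)] In all cases, $\|p-p_h\|\lesssim h^2|\log h|^{1/2}\|u\|_4$.
\item[(b)] If $u$ is balanced, then $\|p-p_h\|\lesssim h^2\|u\|_4$.
\item[(c)] If $u$ is not balanced, there is $c(u)>0$ such that, for all small $h$,
\[
\|p-p_h\|\ge\dist(p,\M_h)\ge c(u)\,h^2|\log h|^{1/2}.
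\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: Reduction to a nodal problem.} Let $g_h$ be the function equal to $I_hg_K$ on each $K$, and put
\[
d_h:=\min_{\chi\in V_h}\|G(\chi-g_h)\|_{\ell^2}.
\]
Every $w\in V_h$ can be written as $w=I_hu+h^2\chi$ with $\chi\in V_h$. For $q\in\tilde M_h$, the function $\dv q$ is piecewise constant and $\|\dv q\|\lesssim h^{-1}\|q\|$. Using \eqref{BH} and $\|g_K-g_h\|_{L^2(K)}\lesssim h^2\|u\|_4$, we obtain
\[
(R_hp-R_h\nabla w,q)=-(u-w,\dv q)=h^2(\chi-g_h,\dv q)+O(h^2\|u\|_4\|q\|).
\]
Since $\|p-R_hp\|\lesssim h^2\|u\|_3$, it follows from \eqref{Gnorm} that
\begin{equation}\label{reduce}
\dist(p,\M_h)+h^2\|u\|_4\simeq h^2(d_h+\|u\|_4).
\end{equation}
By Theorem \ref{th:quasi}, it remains to estimate $d_h$.

\smallskip
\emph{Step 2: A bound for $d_h$.} Suppose that $a\in\B_J$ satisfies
\begin{equation}\label{inhom}
a(x)\in\N_x(g(x))\Forall x\in\Z_J\setminus\Z_0 .
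\end{equation}
Put $\chi(x)=a(x)[x]$ at these nodes and $\chi=0$ on $\Z_0$. Then $\chi\in V_h$. Let $x$ be neither a coarse vertex nor adjacent to one. Regarding $g(x)$ as a piecewise constant function, we have $G(a(x)-g(x))(x)=0$ by \eqref{Ginterior} or Lemma \ref{lem:edge}. Hence
\[
|G(\chi-g_h)(x)|\lesssim\sum\big(|a_K(y)-a_K(x)|+|g_K(y)-g_K(x)|\big),
\]
where the sum is over $K\ni x$ and the fine edges $[x,y]\subset K$. At the boundedly many remaining nodes, $|G(\chi-g_h)|\lesssim\|a\|_{L^\infty}+\|u\|_4$. Therefore
\begin{equation}\label{dbound}
d_h\lesssim|a|_1+\|a\|_{L^\infty}+\|u\|_4 .
\end{equation}

\smallskip
\emph{Step 3: Proof of (a) and (b).} For the side $E=[A,B]$ of $K=[A,B,C]$, let $\rho_{K,E}$ be the mode with $\pi_{AC}=\pi_{BC}=2$ and all other parameters zero. It takes the values $0$ and $2$ on alternate rows of nodes parallel to $E$. By \eqref{C1}--\eqref{C3},
\begin{equation}\label{rho}
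(\gamma_K\rho_{K,E})_{K\supset E}\in\N_x(\gamma)\quad\text{for all $\gamma$ and all $x$ interior to }E .
\end{equation}
On $K$, let
\[
\theta_E:=\frac{\lambda_A\lambda_B}{\lambda_A\lambda_B+\lambda_B\lambda_C+\lambda_C\lambda_A},
\]
with the value $0$ at the corners. Then $0\le\theta_E\le1$, with $\theta_E=1$ in the interior of $E$ and $\theta_E=0$ on the other two sides. If $r$ is the distance to the nearest corner, the denominator is equivalent to $r$, so $|\nabla\theta_E|\lesssim1/r$. Thus $|\theta_E(x)-\theta_E(y)|\lesssim h/(r(x)+h)$ on fine edges.

For a family $\tilde g$ with $\tilde g_K\in H^2(K)$, define $\Theta\tilde g\in\B_J$ by the nodal values
\[
(\Theta\tilde g)_K(x):=\sum_{E\subset\partial K}\theta_E(x)\,\tilde g_K(x)\,\rho_{K,E}.
\]
By \eqref{rho}, $(\Theta\tilde g)(x)\in\N_x(\tilde g(x))$ for $x\notin\Z_0$. Moreover,
\begin{equation}\label{theta}
|\Theta\tilde g|_1^2+\|\Theta\tilde g\|_{L^\infty}^2\lesssim\sum_K\Big(\|\tilde g_K\|_{H^2(K)}^2+\sum_{x\in\Z_J\cap K}\frac{h^2\,\tilde g_K(x)^2}{(r(x)+h)^2}\Big).
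\end{equation}
For $\tilde g=g$, the right side is $O(|\log h|\,\|u\|_4^2)$. Taking $a=\Theta g$ in \eqref{dbound} proves (a).

If $u$ is balanced, let $\omega^z$ be the element of least norm in $\N_z(g(z))$, so that $|\omega^z|\lesssim\|u\|_4$. Put
\[
\tilde g_K:=g_K-\sum_{z\in\Z_0\cap K}g_K(z)\,\phi_z^0,\qquad a:=\Theta\tilde g+\sum_{z\in\Z_0}\phi_z^0\,\omega^z .
\]
Since $\Lambda_E$ is linear in $(\omega,\gamma)$, this $a$ satisfies \eqref{inhom}. The function $\tilde g_K$ vanishes at the corners, and $H^2(K)\subset C^{0,1/2}(K)$. Hence $\tilde g_K^2\lesssim r\|u\|_4^2$, and the right side of \eqref{theta} is $O(\|u\|_4^2)$. This proves (b).

\smallskip
\emph{Step 4: Proof of (c).} Let $\N_z(g(z))$ be empty for some $z\in\Z_0$. The range of a linear map in finite dimensions is closed, so
\[
\delta:=\inf_{\omega=(\omega_K)_{K\ni z}}\ \sum_{E\ni z}|\Lambda_E(\omega,g(z))|>0 .
\]
Let $\chi\in V_h$ realize $d_h$. For a node $x\notin\Z_0$, choose $\omega^0\in\N_x(g(x))$, using \eqref{rho} if $x$ lies on a coarse edge and $\omega^0=0$ otherwise. On $Y_x$ we have $G(\omega^0-g(x))=0$, and therefore
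\[
G(\chi-\omega^0)=G(\chi-g_h)+G(g_h-g(x)).
\]
We apply Lemma \ref{lem:local} to $\chi-\omega^0$ and add $\omega^0$ back. This gives $\omega^x\in\N_x(g(x))$ such that, on $W_x^\circ$,
\[
|\chi-\omega^x|\lesssim\eta_x:=\|G(\chi-g_h)\|_{\ell^2(Y_x)}+\sum_{K\ni x}\|\nabla g_h\|_{L^2(D_K(x))}.
\]
By bounded overlap, $\sum_x\eta_x^2\lesssim d_h^2+\|u\|_4^2$. By \eqref{compare}, $|\omega^x_K-\omega^y_K|\lesssim\eta_x+\eta_y$ for every fine edge $[x,y]\subset K$ that contains no coarse vertex.

For $1\le n<1/h$, let $\Gamma_n$ be the set of nodes at which $\phi_z^0=1-nh$. In each $K\ni z$, these nodes form a path of $n$ fine edges that joins the two sides at $z$. Choose one node $x$ on this path and put $\omega_K:=\omega^x_K$. For each $E\ni z$, the node $y$ of $\Gamma_n\cap E$ satisfies $\Lambda_E(\omega^y,g(y))=0$. Summing differences along the paths and using the H\"older continuity of $g_K$, we find
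\[
\delta\le\sum_{E\ni z}|\Lambda_E(\omega,g(z))|\lesssim\sum_{x\in\Gamma_n}\eta_x+(nh)^{1/2}\|u\|_4 .
\]
There is $c_1=c_1(u)\in(0,1)$ such that the last term can be absorbed when $nh\le c_1$. The set $\Gamma_n$ has $O(n)$ nodes, so for these $n$ the Cauchy--Schwarz inequality gives $\delta^2/n\lesssim\sum_{x\in\Gamma_n}\eta_x^2$. The sets $\Gamma_n$ are disjoint, and summing over $n$ yields
\[
\delta^2\log(c_1/h)\lesssim d_h^2+\|u\|_4^2 .
\]
Together with \eqref{reduce}, this proves (c).
\end{proof}

\begin{remark}
Both cases occur. The function $u$ is balanced if its Hessian vanishes at all coarse vertices. On the other hand, let a corner $z$ of $\Omega$ belong to a single coarse triangle $K$. Then \eqref{C3} on the two sides at $z$ is solvable only if $L_Ku(z)=0$. For example, divide the unit square by the diagonal through the origin and take $u=x_1(1-x_1)x_2(1-x_2)$. Then $L_Ku(1,0)=1/12$, so the error is of exact order $h^2|\log h|^{1/2}$ for this polynomial solution.
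\end{remark}

\begin{remark}
On the present meshes, the estimates of Bank and Xu \cite{BX} give the order $3/2$, up to a logarithm, for the orthogonal projection of the Galerkin gradient. The loss comes from the coarse edges, where the nodal patches are not point symmetric. Polynomial preserving recovery \cite{ZN} avoids it by changing the recovery operator. Step 3 shows that the trial space $\M_h$ avoids it in a different way, by adding to $I_hu$ the oscillations $h^2g_K\rho_{K,E}$. The modes that destroy \eqref{coerc} thus also supply the extra half order.
\end{remark}

\subsection{The lumped projection}
Now let
\begin{equation}\label{lumped}
(q,q')_h:=\sum_{x\in\Z_J}q(x)\cdot q'(x)\int_\Omega\phi_x .
\end{equation}
Then $(R_h\nabla w)(x)$ is the mean value of $\nabla w$ over the support of $\phi_x$, for any $w\in X_J$.

\begin{theorem}\label{th:lump}
For the inner product \eqref{lumped} and $u\in H^4(\Omega)\cap H_0^1(\Omega)$,
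\[
\|p-p_h\|\lesssim h^{3/2}\|u\|_4 .
\]
If the normal derivative of $u$ is not constant on some coarse boundary edge, then $\dist(p,\M_h)\ge c(u)\,h^{3/2}$ for all small $h$, with $c(u)>0$.
\end{theorem}
\begin{proof}
If $x$ is interior to a coarse triangle, the support of $\phi_x$ is symmetric about $x$. So $(R_h\nabla I_h\varphi)(x)=\nabla\varphi(x)$ for quadratic $\varphi$. By the Bramble--Hilbert lemma, these nodes contribute $O(h^4\|u\|_3^2)$ to $\|R_h\nabla I_hu-I_hp\|_h^2$. At each of the $O(1/h)$ remaining nodes the difference is $O(h\|u\|_{W^{2,\infty}})$, and together they contribute $O(h^3\|u\|_4^2)$. The upper bound follows from Theorem \ref{th:quasi}.

For the lower bound, let $E\subset K$ be the boundary edge in the statement, with unit normal $\nu$. Let $w\in V_h$, $q=R_h\nabla w$, and let $x$ be interior to $E$. By \eqref{Gint} and \eqref{Gedge}, the vector $q(x)^\perp$ is a fixed nonzero multiple of
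\[
h^{-1}\big[w(x^+)(\mu_K-\tfrac32e)-w(x^-)(\mu_K+\tfrac32e)\big].
\]
The vectors $\mu_K\pm\frac32e$ are independent. Hence there are linear functionals $\ell^\pm$ on $\R^2$, independent of $x$ and $h$, with $\ell^\pm(q(x))=w(x^\pm)/h$. Since $(x+he)^-=x^+$, every $q\in\M_h$ satisfies
\[
\ell^+(q(x))=\ell^-(q(x+he))
\]
whenever $x$ and $x+he$ are interior to $E$. The formula for $\ell^\pm$ is local, so it also applies to $w(y)=\nu\cdot(y-x)$. This shows that $\ell^\pm(\nu)=\nu\cdot\mu_K\ne0$. On $E$ we have $p=(\partial_\nu u)\nu$, and so
\[
\ell^+\big((p-q)(x)\big)-\ell^-\big((p-q)(x+he)\big)=(\nu\cdot\mu_K)\big(\partial_\nu u(x)-\partial_\nu u(x+he)\big).
\]
Therefore
\[
\|I_hp-q\|^2\gtrsim h^2\sum_x|\partial_\nu u(x)-\partial_\nu u(x+he)|^2 .
\]
The function $\partial_\nu u\in C^1(E)$ is not constant, so the last sum, divided by $h$, has a positive limit. Since $\|p-I_hp\|\lesssim h^2\|u\|_3$, the lower bound follows.
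\end{proof}

\section{Conclusion}
For linear elements on uniformly refined planar triangulations, the projection type trial space induces on its test space the quotient of an $H^1$ norm for six mode amplitudes. The pair is therefore unstable, and elliptic preconditioning cannot make the Schur complement well conditioned. Applying the BPX construction to the amplitudes does, and the algorithm of \cite{BJ1} needs no other change. For $H^4$ solutions, the same description of the norm gives the sharp rates $h^2|\log h|^{1/2}$ and $h^{3/2}$ for the orthogonal and the lumped projection.

The constants depend on the coarse mesh, and the proofs use the lattice structure inside each coarse triangle. We have not treated graded meshes, higher degrees or three dimensions.

\end{document}
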